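\documentclass[10pt, a4paper]{article}

\usepackage{amssymb,amsmath}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\done}{\hfill$\square$\medskip}
\begin{document}

\title{Beyond Entropy Conditions for the Multiple Access Channel\\ with Feedback and Correlated Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we improve the full-decoding theorem of Ong and Motani for the three-node discrete memoryless multiple access channel with feedback and correlated sources. First, we show that the auxiliary variable on which the source nodes cooperate may be the transcript of any conversation about their current symbols, at no cost in rate. Second, we use the conversation to run a secure sampling protocol. Suppose that both source nodes see the destination's output and that neither source is a function of the other. We prove that the optimal rate exceeds the best rate that can be guaranteed from the source entropies if and only if the latter is below the cut-set bound and the sources are not conditionally independent given their common part. Third, we give such channels and sources for which the gain approaches a factor of two, even against correlation-preserving inputs chosen without a conversation. With this kind of feedback, no larger factor is possible.
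\end{abstract}

\section{Introduction}

In this paper, we study lossless transmission over the \emph{multiple access channel with feedback and correlated sources} (MACFCS). Two nodes observe dependent data, each listens to its own channel output, and a third node must recover all the data. Ong and Motani~\cite[Theorem 1]{om06} gave a sufficient condition based on \emph{full decoding at sources}: the two nodes learn each other's data and then cooperate. They also gave conditions based on separate source and channel coding; see \cite{om07} for the journal version. All the conditions in \cite{om06} involve the source only through its entropies.

Cover, El Gamal and Salehi~\cite{ces} showed, without feedback, that it can pay to carry the source correlation into the channel inputs. G\"und\"uz \emph{et al.}~\cite{gegp} used such correlation-preserving codes on two-way channels, and Murin \emph{et al.}~\cite{mdg} combined them with decode-forward relaying. Closest to our setting, Amir and Steinberg~\cite{as} gave sufficient conditions for encoders that observe each other's past inputs. Weng \emph{et al.}~\cite{wal} gave an adaptive source-channel code for two-way channels, where there is no third receiver.

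For independent messages, the feedback region of Cover and Leung~\cite{cl} was enlarged by Bross and Lapidoth~\cite{bl} and by Venkataramanan and Pradhan~\cite{vp}. Kramer~\cite{kramer} gave a multi-letter expression for the capacity region. Slepian--Wolf coding followed by any of these channel codes again yields a condition on the source entropies alone.

\subsection{Channel Model}

Alphabets are finite except in Section~\ref{sec:gauss}, and logarithms are to base 2. The source $S=(S_1,S_2)$ is i.i.d.\ with law $\pi$, and the channel $p^*(y_1,y_2,y_3|x_1,x_2)$ is memoryless. In a $(k,n)$ code, node $j\in\{1,2\}$ sends $X_{j,i}=f_{j,i}(S_j^k,Y_j^{i-1})$ for $i\le n$, and the destination estimates $S^k$ from $Y_3^n$. A rate $r$ is achievable if there are $(k_n,n)$ codes with $\liminf k_n/n\ge r$ and vanishing error probability. Let $R$ be the supremum of achievable rates. Reliable transmission in the sense of \cite{om06} asks for $k_n=n$, and is possible whenever $R>1$.

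A code has \emph{full decoding} if each node $j$ also recovers $S^k$ from $(S_j^k,Y_j^n)$. Let $R_F\le R$ be the optimal rate of such codes. The channel has \emph{output feedback} if $Y_3$ is a function of $(X_j,Y_j)$ for each $j$, as when $Y_1=Y_2=Y_3$. In that case both nodes can run the destination's decoder, so $R_F=R$.

\subsection{Entropy Conditions and the Cut-Set Bound}

Write
\[
\bH=(H_1,H_2,H_{12})=\big(H(S_1|S_2),\,H(S_2|S_1),\,H(S_1,S_2)\big).
\]
Except in Section~\ref{sec:conv}, we assume $H_1,H_2>0$. Inequalities between triples hold in each coordinate. The cut-set bound for full decoding is
\[
\bar R=\max\{r:\bv(p)\ge r\bH\text{ for some }p(x_1,x_2)\},
\]
where $\bv(p)=\big(I(X_1;Y_2|X_2),\,I(X_2;Y_1|X_1),\,I(X_1,X_2;Y_3)\big)$.

A \emph{strategy} $A_j$ of length $n$ is a list of maps $y_j^{i-1}\mapsto x_{j,i}$, $i\le n$. A plain input sequence is a special case. For a law $p(w)p(a_1|w)p(a_2|w)$, put
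\begin{equation}\label{eq:u}
\bu=\big(I(A_1;Y_2^n|A_2,W),\,I(A_2;Y_1^n|A_1,W),\,I(A_1,A_2;Y_3^n)\big).
\end{equation}
Let $R_E$ be the supremum of $r$ such that $\bu\ge nr\bH$ for some $n$ and some such law. Let $R_D$ be the same supremum with $n=1$. Theorem 1 of \cite{om06} achieves at most $R_D$. We shall see that $R_E$ is the best full-decoding rate that can be guaranteed from $\bH$ alone.

We call the source \emph{degenerate} if $S_1$ and $S_2$ are conditionally independent given a variable that is a function of each of them. The source $S_1=(I,J)$, $S_2=(I,K)$ with independent $I,J,K$, used in \cite{om06}, is degenerate. Every dependent source with full support is nondegenerate.

The paper proceeds as follows. Section~\ref{sec:conv} gives a new single-letter sufficient condition. Section~\ref{sec:strict} shows that, applied to blocks, it beats $R_E$ for every nondegenerate source on every channel with $R_E<\bar R$. Section~\ref{sec:two} shows that the supremum of the gain $R_F/R_E$ is two. Section~\ref{sec:num} treats the binary adder channel and the Gaussian model of \cite{om06}. We do not determine $R$ in general. Without output feedback, our comparisons concern codes with full decoding only.

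\section{Full Decoding at Sources after a Conversation}\label{sec:conv}

In \cite{om06}, the nodes cooperate through variables that are independent of the symbols being sent. Our idea is to let them discuss a source block before they send it. The discussion travels in earlier channel blocks. It uses up rate there, but it lowers by the same amount the rate needed later to decode the source block.

A \emph{conversation} is a tuple $W=(W_1,\dots,W_L)$ of finite random variables with
\[
p(w|s_1,s_2)=\prod_{l=1}^L p(w_l|w^{l-1},s_{j(l)}),
\]
where the speaker $j(l)$ is node 1 for odd $l$ and node 2 for even $l$. This is the structure used by Kaspi~\cite{kaspi} in two-way source coding.

\begin{thm}\label{thm:main}
On a three-node discrete memoryless MACFCS, $(S_1,S_2)$ can be transmitted reliably, with full decoding, if
\begin{subequations}\label{eq:main}
\begin{align}
H(S_1|S_2)&<I(X_1;Y_2|X_2,S_2,W),\label{eq:m1}\\
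H(S_2|S_1)&<I(X_2;Y_1|X_1,S_1,W),\label{eq:m2}\\
H(S_1,S_2)&<I(X_1,X_2;Y_3)\label{eq:m3}
\end{align}
\end{subequations}
for some law
\begin{equation}\label{eq:law}
\pi(s_1,s_2)\,p(w|s_1,s_2)\,p(x_1|s_1,w)\,p(x_2|s_2,w)\,p^*(y_1,y_2,y_3|x_1,x_2)
\end{equation}
in which $W$ is a conversation.
\end{thm}

To recover \cite[Theorem 1]{om06}, let $W$ be the tuple of its four auxiliary variables, independent of $S$, and let $X_j$ depend on $W$ only. Since $I(X_1,X_2;Y_3|Q)\le I(X_1,X_2;Y_3)$, three of its seven inequalities already imply \eqref{eq:main}. We regard the case of $W$ independent of $S$ as essentially known from \cite{as,gegp}. The new point is that $W$ may depend on $S$ and no term is charged for it.

Note that $n$ channel uses form one use of a memoryless channel whose inputs are strategies. The proof below therefore also gives a block form of the theorem:
\begin{equation}\label{eq:block}
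\text{if \eqref{eq:main} holds for the source $S^k$ and the $n$-use channel, then } R_F\ge k/n.
\end{equation}

\emph{Proof of Theorem~\ref{thm:main}:} It suffices to show that \eqref{eq:main} implies $R_F\ge1$. This gives \eqref{eq:block}. Taking $n$ independent copies of \eqref{eq:law} and one extra source symbol, with $n$ large, then gives $R_F\ge(n+1)/n>1$.

We use $B$ blocks of length $N$ and a small $\eta>0$. Typicality and the joint typicality lemma are as in \cite[Chapter 2]{ek}. We write $\delta$ for terms that vanish with $\eta$ and the typicality parameter.

\emph{Simulating a round.} We use the exponential race of Li and Anantharam~\cite{la}; see also \cite{br}. In round $l$, let $j$ be the speaker and $j'$ the listener, and put
\[
r_l=I(W_l;S_j|S_{j'},W^{l-1})=E\log\frac{p(W_l|W^{l-1},S_j)}{p(W_l|W^{l-1},S_{j'})}.
\]
By the chain rule, the $r_l$ of node 1 sum to $I(W;S_1|S_2)$, and those of node 2 sum to $I(W;S_2|S_1)$.

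Give every $\bw\in\mathcal W_l^N$ an exponential variable $e(\bw)$ of mean one and a uniform label from a set of size $\lceil2^{N(r_l+\eta)}\rceil$, all independently. Given the earlier rounds, let $P$ and $Q$ be the product laws of $W_l^N$ conditioned on the speaker's and the listener's source block, respectively. The speaker chooses the $\bw$ that minimizes $e(\bw)/P(\bw)$ and sends its label. The listener minimizes $e/Q$ over the sequences with that label.

The speaker's choice has law exactly $P$, and is independent of the minimum value $\tau$, which has mean one. Given $(\bw,\tau)$, each other $e(\bw')$ equals $\tau P(\bw')$ plus an exponential variable of mean one. Hence $e(\bw')/Q(\bw')\le e(\bw)/Q(\bw)$ has probability at most $\tau P(\bw)Q(\bw')/Q(\bw)$. Summing over $\bw'$, the listener errs with conditional probability at most
\[
\min\{1,\;2^{-N(r_l+\eta)}P(\bw)/Q(\bw)\}.
\]
The mean of this bound tends to zero by the law of large numbers.

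\emph{Codebooks.} Put $\Delta=L+1$ and take $B>\Delta$. The \emph{key} of block $b$ is the source block $\bs(b-\Delta)$, or a constant if $b\le\Delta$. For each $b$ and each possible key, draw an independent codebook. It contains the exponential variables and labels for all $L$ rounds. It also contains independent codewords
\[
\bx_j(m_j,\bs_j,\bw)\sim\prod_{i=1}^N p(x_{j,i}|s_{j,i},w_i),\qquad j=1,2.
\]
Here $\bw$ ranges over whole transcripts, and $m_j$ over lists of one label for each round of node $j$. The codebook selected by the key of block $b$ serves both the conversation about $\bs(b)$ and channel block $b$.

\emph{Encoding.} The label of round $l$ about $\bs(b)$ is carried in channel block $b-\Delta+l$. Thus $m_j(b)$ consists of labels about source blocks $b+1,\dots,b+L$, with constants for blocks beyond $B$. In block $b$, node $j$ sends $\bx_j(m_j(b),\bs_j(b),\bw(b))$, and the other node then decodes $(m_j(b),\bs_j(b))$. This schedule is causal. Both nodes know the key of block $b$ before its first round, each label arrives before the next round, and the last label arrives in block $b-1$.

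Labels due before block 1 are sent in a preamble with point-to-point codes. After block $B$, the nodes jointly send the last $\Delta$ source blocks to the destination. The three links used here have positive capacity, because the right sides of \eqref{eq:main} are positive. These steps therefore take at most $cN$ channel uses, with $c$ independent of $B$.

Until the first error, the system coincides with an ideal one in which all earlier decisions are correct, so we analyze the ideal system. Given the sources, all keys are fixed, and $m_j(b)$ depends only on codebooks of later blocks. Hence the variables of each block are i.i.d.\ with law \eqref{eq:law}, and are typical with probability tending to one.

\emph{Decoding at the sources.} Node 2 looks for the unique $(m_1,\bs_1)$ such that $\bs_1$ and $\bx_1(m_1,\bs_1,\bw(b))$ are jointly typical with $(\bs_2,\bw,\bx_2,\by_2)(b)$. There are at most $2^{N(I(W;S_1|S_2)+\delta)}$ values of $m_1$, and at most $2^{N(H(S_1|S_2,W,X_2,Y_2)+\delta)}$ eligible $\bs_1$. A wrong pair has an independently drawn codeword. Since $I(X_1;S_2,X_2|S_1,W)=0$, it passes with probability at most $2^{-N(I(X_1;Y_2|S,W,X_2)-\delta)}$. Apart from $\delta$, the exponent of the union bound is
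\begin{align*}
&I(W;S_1|S_2)+H(S_1|S_2,W,X_2,Y_2)-I(X_1;Y_2|S,W,X_2)\\
&\qquad=I(W;S_1|S_2)+H(S_1|S_2,W)-I(S_1,X_1;Y_2|S_2,W,X_2)\\
&\qquad=H(S_1|S_2)-I(X_1;Y_2|X_2,S_2,W).
\end{align*}
This is negative by \eqref{eq:m1}. Node 1 succeeds in the same way by \eqref{eq:m2}.

\emph{Decoding at the destination.} We use backward decoding~\cite{wv}. Suppose that all source blocks after block $t$ are known, and put $b=t+\Delta\le B$. The destination can compute $m_1(b)$ and $m_2(b)$, since these depend on $\bs(b+1),\dots,\bs(b+L)$ and on their keys $\bs(t+1),\dots,\bs(t+L)$.

For each candidate $\tilde\bs$ for $\bs(t)$, it takes the block-$b$ codebook with key $\tilde\bs$, reruns the speakers' choices on $\bs(b)$, and computes the resulting codewords $\tilde\bx_1,\tilde\bx_2$. It accepts $\tilde\bs$ if both $(\tilde\bs,\by_3(t))$ and $(\bs(b),\tilde\bx_1,\tilde\bx_2,\by_3(b))$ are typical.

At most $2^{N(H(S|Y_3)+\delta)}$ candidates pass the first test. Given the sources, the codebook of a wrong candidate is independent of everything transmitted. Its codewords thus have conditional law $\prod_ip(x_{1,i},x_{2,i}|s_i(b))$, and pass the second test with probability at most $2^{-N(I(X_1,X_2;Y_3|S)-\delta)}$. By \eqref{eq:m3},
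\[
H(S|Y_3)-I(X_1,X_2;Y_3|S)=H(S)-I(X_1,X_2;Y_3)<0 .
\]

For fixed $B$, the total error probability therefore vanishes as $N\to\infty$, and it does so for some fixed choice of codebooks. The rate $B/(B+c)$ tends to one as $B\to\infty$.\done

\section{Comparison with Entropy Conditions}\label{sec:strict}

The right sides of \eqref{eq:main} equal the cut-set triple $\bv(p)$ when neither node knows more about the other's input than its own input reveals. This is the privacy requirement of secure two-party sampling. A conversation lets us use a cryptographic protocol to meet it on a fraction of the channel uses.

\begin{thm}\label{thm:strict}
Consider any three-node discrete memoryless MACFCS with $H_1,H_2>0$. Then $R_F>R_E$ if and only if the source is nondegenerate and $R_E<\bar R$. In that case, a rate above $R_E$ is achieved by \eqref{eq:block} with a two-round conversation. If the channel has output feedback, the same holds with $R$ in place of $R_F$.
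\end{thm}

In particular, for a nondegenerate source and output feedback, a sufficient condition stated in terms of $\bH$ can be optimal only where it meets the cut-set bound. This covers the conditions of \cite{om06}, and Slepian--Wolf coding followed by any feedback code, even a capacity-achieving one. We prove two lemmas and then combine them.

\subsection{The Best Entropy Condition}

\begin{lem}\label{lem:bench}
We have $\bar R/2\le R_D\le R_E\le R_F\le\bar R$. For a degenerate source, $R_F=R_E$.
\end{lem}

Every source has the same $\bH$ as a degenerate source $((I,J),(I,K))$. So $R_E$ is indeed the best full-decoding rate that can be guaranteed from $\bH$.

\emph{Proof:} For the first inequality, let $p$ attain $\bar R$ and take $W=(T,X_T)$, where $T$ is uniform on $\{1,2\}$ and independent of the inputs. The inputs are independent given $W$, and $\bu=(v_1/2,v_2/2,v_3)$. The second inequality holds by definition. The third is \eqref{eq:block}, applied to independent copies of $(W,A_1,A_2)$ that are independent of the source.

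For codes with full decoding, Fano's inequality gives
\begin{equation}\label{eq:fano}
(1-o(1))\,k\bH\le\big(I(S_1^k;Y_2^n|S_2^k),\,I(S_2^k;Y_1^n|S_1^k),\,I(S^k;Y_3^n)\big).
\end{equation}
The first coordinate is at most $\sum_i[H(Y_{2,i}|X_{2,i})-H(Y_{2,i}|X_{1,i},X_{2,i})]$, and the others are bounded likewise. So the triple is at most $\sum_i\bv(p_i)$, where $p_i$ is the input law at time $i$. Concavity of $\bv$ gives $R_F\le\bar R$.

For a degenerate source, let $W$ be the sequence of common variables and $A_j$ the strategy selected by $S_j^k$. Then $A_1$ and $A_2$ are independent given $W$. The law of $(A_1,Y_2^n)$ given $S_2^k$ depends only on $(A_2,W)$, so
\[
I(S_1^k;Y_2^n|S_2^k)=I(A_1;Y_2^n|S_2^k)=I(A_1;Y_2^n|A_2,W).
\]
The second coordinate is symmetric, and the third equals $I(A_1,A_2;Y_3^n)$. Thus the right side of \eqref{eq:fano} is a triple of the form \eqref{eq:u}, and $R_F\le R_E$.\done

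\subsection{Sampling Dependent Inputs}

Say that a pair $(U,V)$ \emph{yields} a law $p$ if, for some $k$, there are independently randomized maps $U^k\mapsto(F_1,X_1)$ and $V^k\mapsto(F_2,X_2)$, with $F_j\in\{0,1\}$, that have the following properties on i.i.d.\ copies of $(U,V)$. The \emph{acceptance} event $F_1=F_2=1$ has positive probability. Given acceptance, $(X_1,X_2)\sim p$, and
\begin{equation}\label{eq:markov}
X_1-X_2-V^k\qquad\text{and}\qquad X_2-X_1-U^k
\end{equation}
are Markov chains.

The next lemma is a version of Kilian's completeness theorem~\cite{kilian}; see also \cite{wir}. We prove it directly in the form we need, with exact Markov chains and no communication except the two flags.

\begin{lem}\label{lem:sample}
The laws yielded by a nondegenerate source are dense among all laws on $\mathcal X_1\times\mathcal X_2$.
\end{lem}

\emph{Proof:} Yielding is transitive. Suppose that $S$ yields $(U,V)$, which yields $p$. Run the first procedure on independent groups, run the second on the results, and accept if every step accepts. Once the first steps accept, node 2's source symbols are independent of $U^k$ given $V^k$. Hence, given $V^k$, they are independent of the flags and outputs of the second step. After final acceptance, the law of $X_1$ given these symbols, $V^k$ and $X_2$ is therefore $p(x_1|x_2)$. The other chain is symmetric.

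Our basic operation is \emph{filtering}: each node keeps its symbol and accepts with a probability that depends on it. Up to normalization, this selects a submatrix of the joint law and rescales its rows and columns by arbitrary positive numbers. The chains \eqref{eq:markov} hold trivially. Let $M_\theta$ be the law on $\{0,1\}^2$ proportional to $\theta^{uv}$, with $0^0=1$.

\emph{Step 1: the source yields $M_\theta$ for some $\theta\ge0$, $\theta\ne1$.} The matrix $\pi$ has a nonsingular $2\times2$ submatrix with at least three positive entries. Otherwise, any two rows that are both positive in some column would be proportional. Each connected component of the support would then have rank one, and the source would be degenerate. Filter to this submatrix, and rescale three positive entries to one.

\emph{Step 2: $M_\theta$ yields every law proportional to $\theta^{\nu(x_1,x_2)}$, where $\nu$ takes nonnegative integer values.} We encode $x_1$ and $x_2$ as binary strings of equal length. For each pair $(a,b)$, use $\nu(a,b)$ coordinates at which the two strings equal $1\{x_1=a\}$ and $1\{x_2=b\}$. Add coordinates at which one string is always zero and the other identifies its symbol, so that both encodings are injective. Under the product of copies of $M_\theta$, the pair of strings for $(x_1,x_2)$ has probability proportional to $\theta^{\nu(x_1,x_2)}$. Filter to these strings.

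\emph{Step 3: the source yields two uniform bits with correlation $\beta$, where $0<|\beta|<1$.} If $\theta>0$, multiply the second row and the second column of $M_\theta$ by $\theta^{-1/2}$. If $\theta=0$, Step 2 yields the uniform law on the pairs $((u,i),(v,j))\in\{0,1\}^2\times\{0,1\}^2$ with $u=v$ or $i=j$. Output $u$ and $v$. Given either node's pair, $u=v$ has probability $2/3$. So \eqref{eq:markov} holds, and $\beta=1/3$.

\emph{Step 4: approximation.} Each node takes the parity of $\ell$ such bits. The two parities have correlation $\beta^\ell$. Their modulo-2 sum is independent of either node's bits, so \eqref{eq:markov} holds. Flipping one parity if necessary and filtering gives $M_\theta$ with
\[
\theta=\Big(\frac{1-|\beta|^\ell}{1+|\beta|^\ell}\Big)^2 .
\]
For a strictly positive law $p$, put $\nu=\lceil\log p/\log\theta\rceil$, so that $\theta p\le\theta^\nu\le p$. As $\ell\to\infty$ we have $\theta\uparrow1$, and the laws from Step 2 converge to $p$. Strictly positive laws are dense.\done

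\subsection{Combining with a Code for the Feedback Channel}

\emph{Proof of Theorem~\ref{thm:strict}:} Necessity follows from Lemma~\ref{lem:bench}. Suppose that the source is nondegenerate and $R_E<\bar R$. Then $R_E\ge\bar R/2>0$. Fix $r_1\in(R_E,\bar R)$. By Lemma~\ref{lem:sample} and continuity, the source yields a law $p$ with $\bv(p)>r_1\bH$. Suppose that one trial uses $k_0$ source symbols and accepts with probability $\alpha$. Put
\[
\gamma=\min\{\alpha/(2k_0),\,1/r_1\}>0 .
\]
Next fix $r_0\in(0,R_E)$, and a law for $(W',A_1,A_2)$ of length $n_0$ with $\bu\ge n_0r_0\bH$. Note that $\gamma$ does not depend on this choice.

Take $k$ source symbols, where $k$ is a large multiple of $k_0$, and put $m=\lfloor\gamma k\rfloor$. The nodes run $k/k_0$ trials and announce their flags. Each node then draws its trial outputs conditionally on its own symbols and flags, as \eqref{eq:law} allows. If at least $m$ trials accept, the outputs of the first $m$ accepted trials are the inputs for $m$ channel uses. Otherwise the nodes send constants; this has probability $o(1)$.

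Given the flags, the trials are independent, and the accepted ones have law $p$ and satisfy \eqref{eq:markov}. Also, conditioning on the flags cannot increase $I(X_1^m,X_2^m;Y_3^m)$. So for large $k$, these $m$ uses contribute at least
\[
(1-o(1))\,m\,\bv(p)\ge mr_1\bH
\]
to the right sides of \eqref{eq:main}.

Append $m'=\lfloor(k-mr_1)/(n_0r_0)\rfloor+1$ independent copies of $(W',A_1,A_2)$, and include the copies of $W'$ in the first round. They are independent of the source and of the first $m$ uses, so the mutual informations add. The right sides of \eqref{eq:main} are now at least $(mr_1+m'n_0r_0)\bH>k\bH$. Apply \eqref{eq:block} with $n=m+m'n_0$, and let $k\to\infty$:
\begin{equation}\label{eq:gain}
\frac1{R_F}\le\gamma+\frac{1-\gamma r_1}{r_0}=\frac1{r_0}-\gamma\Big(\frac{r_1}{r_0}-1\Big).
\end{equation}
For $r_0$ close enough to $R_E$, the right side is less than $1/R_E$.\done

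\section{The Size of the Gain}\label{sec:two}

We have not optimized $\gamma$, and the gain in \eqref{eq:gain} can be small. We now show that a conversation can nearly double the rate, and that preserving the source correlation is no substitute for it.

Let $R_N$ be the supremum of the rates given by \eqref{eq:block} when $W$ is independent of $S^k$ and the inputs are plain sequences drawn from $p(x_j^n|s_j^k,w)$. This is correlation-preserving decode-forward, on blocks of any length, without a conversation. Let $R_0$ be the optimal rate of all codes that ignore the feedback.

\begin{thm}\label{thm:two}
For every $\epsilon>0$, there are a finite source and a finite channel with $Y_1=Y_2=Y_3$ for which \eqref{eq:block} achieves a positive rate
\[
r\ge(2-\epsilon)\max\{R_E,R_N,R_0\}.
\]
On every channel with output feedback, $R\le2R_D$, so the constant 2 cannot be increased.
\end{thm}

\emph{Proof of Theorem~\ref{thm:two}:} The last statement follows from Lemma~\ref{lem:bench}. For the first, we take a source that is matched to the channel, and hide the match behind a short index known only to node 2.

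\emph{The channel.} Let $m\ge3$, $\mathcal X_1=\mathcal X_2=\mathbb F_2^m$ and $d=m+1$. Let $\mathcal D$ be the set of the $d$ vectors of Hamming weight at most one. An input pair is \emph{allowed} if $X_1+X_2\in\mathcal D$. All nodes receive $Y=(X_1,X_2)$ if the pair is allowed, and an erasure otherwise. For any input law, write $\sigma=H(Y|X_1)+H(Y|X_2)$. We claim that
\begin{align}
H(Y)&\le\sigma+I(X_1;X_2),\label{eq:db}\\
2\sigma&\le H(Y)+\log d+6.\label{eq:cube}
\end{align}
As $Y$ is a function of the inputs, $H(Y)-\sigma=I(X_1;X_2)-I(X_1;X_2|Y)$. This proves \eqref{eq:db}.

For \eqref{eq:cube}, let $a$ be the probability that the pair is allowed. We may assume $a>0$. Let primes denote information quantities conditioned on this event. Under the conditional law, draw $\tilde X_2$ as a copy of $X_2$ that is independent of $X_2$ given $X_1$, and let $\mu$ be the probability that $\tilde X_2=X_2$. Two distinct vectors have at most two allowed partners in common. Therefore
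\begin{align*}
H'(X_1|X_2)&=H'(X_1|X_2,\tilde X_2)+I'(X_1;\tilde X_2|X_2)\le\mu\log d+1+I'(X_1;X_2),\\
H'(X_2|X_1)&=H'(X_2|X_1,\tilde X_2)\le1+(1-\mu)\log d .
\end{align*}
Call the sum of the left sides $\sigma'$. Since $I'(X_1;X_2)=H'(X_1,X_2)-\sigma'$, we get $2\sigma'\le H'(X_1,X_2)+\log d+2$. Now $\sigma\le2+a\sigma'$ and $H(Y)\ge aH'(X_1,X_2)$ give \eqref{eq:cube}.

\emph{The source.} Let $t$ be large, $\mathcal V=(\mathbb F_2^m)^t$ and $\Lambda=2^{m+1}$. Let $U$, $Z$ and $J$ be independent and uniform on $\mathcal V$, $\mathcal D^t$ and $\{1,\dots,\Lambda\}$, respectively. For invertible linear maps $G_1,\dots,G_\Lambda$ of $\mathcal V$, put
\[
S_1=G_JU,\qquad S_2=(J,\,U+Z).
\]
Then
\begin{equation}\label{eq:ent}
\bH=t\,(\log d,\ \log d,\ m+\log d)+(0,\ m+1,\ m+1).
\end{equation}

We choose the $G_j$ so that the maximal correlation $\rho$ of $(S_1,S_2)$ satisfies $\rho^2\le2^{-m}$. For $\xi=(\xi_1,\dots,\xi_t)\in\mathcal V$, let
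\[
\zeta(\xi)=E(-1)^{\xi\cdot Z}=\prod_{i=1}^t\big(1-2|\xi_i|/d\big),
\]
where $|\cdot|$ is Hamming weight. We have $E[(-1)^{\xi\cdot S_1}|S_2=(j,v)]=\zeta(G_j^{\mathsf T}\xi)(-1)^{(G_j^{\mathsf T}\xi)\cdot v}$. Parseval's identity then gives
\[
\rho^2=\max_{\xi\ne0}\frac1\Lambda\sum_{j=1}^\Lambda\zeta(G_j^{\mathsf T}\xi)^2 .
\]
Choose $\ell$, depending only on $m$, with $((m-1)/(m+1))^{2\ell}\le1/\Lambda$. Call $\xi$ \emph{light} if fewer than $\ell$ of the $\xi_i$ are nonzero. There are at most $(t2^m)^\ell$ light vectors, and all other vectors have $\zeta^2\le1/\Lambda$.

Draw the $G_j$ independently and uniformly. For $\xi\ne0$, the images $G_j^{\mathsf T}\xi$ are independent uniform nonzero vectors. The probability that some $\xi\ne0$ has light images for two values of $j$ is at most $\Lambda^2(t2^m)^{2\ell}/(2^{mt}-1)$, which is less than one for large $t$. Hence some choice has $\rho^2\le2/\Lambda=2^{-m}$.

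\emph{Bounds on $R_N$ and $R_0$.} Maximal correlation does not increase when the nodes separately process i.i.d.\ copies of a pair with independent randomness~\cite{wit}. Suppose that $X_1,X_2\in\mathbb F_2^m$ are produced in this way. The $\chi^2$-divergence of their law from the product of its marginals is a sum of at most $2^m-1$ squared singular values, each at most $\rho^2$. Thus $I(X_1;X_2)\le\log(1+\chi^2)\le1$. By \eqref{eq:db} and \eqref{eq:cube},
\[
\sigma\le\log d+7,\qquad H(Y)\le\log d+8 .
\]
For $R_N$, this applies at each time given $W=w$. Adding \eqref{eq:m1} and \eqref{eq:m2},
\[
k(H_1+H_2)\le\sum_i\big[H(Y_i|X_{2,i},W)+H(Y_i|X_{1,i},W)\big]\le n(\log d+7).
\]
For $R_0$, Fano's inequality gives $(1-o(1))kH_{12}\le\sum_iH(Y_i)\le n(\log d+8)$.

\emph{Bound on $R_E$.} This is a dependence balance argument~\cite{hw}. Take a law as in \eqref{eq:u}, and let $T_i=(W,Y^{i-1})$. Since $X_{j,i}$ is a function of $(A_j,T_i)$,
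\[
u_1+u_2=H(Y^n|A_2,W)+H(Y^n|A_1,W)\le\sum_i\big[H(Y_i|X_{2,i},T_i)+H(Y_i|X_{1,i},T_i)\big].
\]
Applying \eqref{eq:cube} given $T_i$ yields $2(u_1+u_2)\le H(Y^n|W)+n(\log d+6)$. The proof of \eqref{eq:db} applies to $(A_1,A_2,Y^n)$ given $W$, and yields $H(Y^n|W)\le u_1+u_2$. Hence $u_1+u_2\le n(\log d+6)$.

Since $H_{12}\ge H_1+H_2\ge2t\log d$, the three bounds give
\begin{equation}\label{eq:old}
\max\{R_E,R_N,R_0\}\le\frac{\log d+8}{2t\log d}.
\end{equation}

\emph{The conversation.} Node 2 announces $J$, and node 1 computes $U=G_J^{-1}S_1$. Over $t$ channel uses they send $U$ and $U+Z$. This contributes exactly the first term of \eqref{eq:ent} to the right sides of \eqref{eq:main}. Append $m+2$ independent uses with inputs uniform on the allowed pairs, each with the auxiliary variable $(T,X_T)$ from Lemma~\ref{lem:bench}. Each contributes $(\frac12\log d,\frac12\log d,m+\log d)\ge(1,1,1)$. So \eqref{eq:block} holds with $k=1$ and $n=t+m+2$. The ratio of $r=1/(t+m+2)$ to the bound \eqref{eq:old} tends to 2 as first $t\to\infty$ and then $m\to\infty$.\done

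\section{Examples and Numerical Computations}\label{sec:num}

\subsection{The Binary Adder Channel}

Let the inputs be binary, and let all nodes receive the integer sum $Y=X_1+X_2$. Let $S_1,S_2$ be uniform bits that differ with probability $q$, where $0.31\le q<1/2$. With $h$ the binary entropy function, $\bH=(h(q),h(q),1+h(q))$. Uniform inputs that differ with probability $1/3$ make $Y$ uniform, and $h(1/3)>\frac12\log3$. Hence
\[
\bar R=\frac{\log3}{1+h(q)} .
\]

We first check that $R_E<\bar R$, adapting a calculation of Willems~\cite{willems}. Suppose that $\bu\ge nr\bH$, and let $T_i=(W,X_1^{i-1},X_2^{i-1})$. The past inputs determine the past outputs, so fixing them restricts $A_1$ and $A_2$ separately. Thus $X_{1,i}$ and $X_{2,i}$ are independent given $T_i$. Moreover, $u_j\le\sum_iH(X_{j,i}|T_i)$ for $j=1,2$, because each node learns the other's past inputs.

Let $\beta_{j,i}=E[(-1)^{X_{j,i}}|T_i]$, and let $\bar q$ be the time average of $\Pr(X_{1,i}\ne X_{2,i})$. Then $1-2\bar q$ is the average of $E[\beta_{1,i}\beta_{2,i}]$, which is at most the average of $\frac12E[\beta_{1,i}^2+\beta_{2,i}^2]$. The function $\phi(z)=h((1-\sqrt z)/2)$ is concave and decreasing on $[0,1]$. Therefore
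\[
r(1+h(q))\le h(\bar q)+1-\bar q,\qquad\text{and}\qquad rh(q)\le\phi(1-2\bar q)\ \text{ if }\bar q\le\tfrac12 .
\]
If $r$ could approach $\bar R$, the first inequality would force $\bar q\to1/3$. The second would then give $\bar Rh(q)\le\phi(1/3)<0.745$. But $\bar Rh(q)>0.747$ for $q\ge0.31$. So $R_E<\bar R$, and Theorem~\ref{thm:strict} gives $R>R_E$ throughout $0.31\le q<1/2$.

For $0.31\le q\le0.41$, Theorem~\ref{thm:main} is optimal: $R=\bar R$. Here a $W$ independent of the source suffices. In this range, $\bar R<0.84$ and $0.25<\bar Rq<1/3$. So for rational $\tau=k/n$ slightly below $\bar R$, there is $q'\in(0,1)$ with $\tau q+(1-\tau)q'=1/3$.

Let $W$ mark a uniformly random set of $k$ positions, at which the source symbols are sent uncoded. At each other position, $W$ supplies a uniform bit and names a uniformly chosen node. Both nodes send the bit, except that the named node privately flips it with probability $q'$. The right sides of \eqref{eq:m1} and \eqref{eq:m2} equal $kh(q)+(n-k)h(q')/2>kh(q)$.

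If the positions were marked independently with probability $\tau$, then $Y^n$ would be uniform, and exactly $k$ marks would occur with probability at least $1/(n+1)$. In our scheme, every output sequence therefore has probability at most $(n+1)3^{-n}$. Hence $H(Y^n)\ge n\log3-\log(n+1)$, and \eqref{eq:m3} holds for large $n$.

\subsection{The Gaussian MACFCS}\label{sec:gauss}

Consider the three-node Gaussian model of \cite{om06}, with independent receiver noises and average power constraints $P_1,P_2$. Let $g_{jt}>0$ be the signal-to-noise ratio from node $j$ to node $t$ at full power, and let $C(x)=\frac12\log(1+x)$. Here
\[
R_D=\max_{\alpha_1,\alpha_2\in[0,1]}\min\Big\{\frac{C(\alpha_1g_{12})}{H_1},\ \frac{C(\alpha_2g_{21})}{H_2},\ \frac{C(g_{13}+g_{23}+2\varrho\sqrt{g_{13}g_{23}})}{H_{12}}\Big\},
\]
where $\varrho=\sqrt{(1-\alpha_1)(1-\alpha_2)}$. Gaussian inputs attain this value. The upper bound follows from the Gaussian maximum-entropy bound and the Cauchy--Schwarz inequality, with $(1-\alpha_j)P_j=E[E[X_j|W]^2]$.

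Ong and Motani found full decoding to be their best strategy when the links to the destination are weak. In that regime, its rate can be improved for every nondegenerate source.

\begin{cor}
If the source is finite and nondegenerate, and
\[
\frac{C(g_{13}+g_{23})}{H_{12}}<\min\Big\{\frac{C(g_{12})}{H_1},\ \frac{C(g_{21})}{H_2}\Big\},
\]
then $R_F>R_D$ on the Gaussian MACFCS.
\end{cor}

\emph{Proof:} By the hypothesis, a maximizer has $\varrho>0$, so $\alpha_1,\alpha_2<1$. Also $\alpha_1,\alpha_2>0$, since $R_D>0$. Hence $1-\varrho^2>\max\{\alpha_1,\alpha_2\}$. Gaussian inputs with correlation slightly above $\varrho$ therefore have $\bv>r_1\bH$ for some $r_1>R_D$.

By the usual quantization argument \cite[Section 3.4]{ek}, this strict inequality persists for finite input constellations with powers below $P_1,P_2$ and finitely quantized outputs. By Lemma~\ref{lem:sample}, it holds for a yielded law $p$ that still has powers below $P_1,P_2$. This fixes $\gamma$. In the same way, every $r_0<R_D$ is attained by a finite law with $n_0=1$ and powers below $P_1,P_2$.

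Now repeat the proof of Theorem~\ref{thm:strict} with these two laws. For large $k$, the resulting codewords have mean power below $P_j$. The preamble and the final step have bounded amplitude and, for large $B$, take a negligible fraction of the time. Let each node fall silent if it would exceed its energy budget. By the law of large numbers, this has vanishing probability. So \eqref{eq:gain} holds under the power constraints, and we let $r_0\uparrow R_D$.\done

\end{document}
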